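\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotically Optimal Manipulation of Issue Significance\\ in Two Gaussian Election Models}
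\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker can influence an election by changing the weight that voters give to each issue. Finding the best such manipulation is NP-hard, but this does not tell us how many votes can be moved in a typical election, or whether hardness is an obstacle there. We answer both questions asymptotically for two candidates and $n$ voters drawn independently from a known normal distribution, in two settings.

The first is a close race on $\ell\to\infty$ issues with nondegenerate covariance, a small Euclidean budget, and sufficiently many voters. We give an explicit formula for the largest possible gain in votes, and a polynomial-time attack that achieves a $1-\epsilon$ fraction of it with high probability. This covers deterministic voting, and also probit and logit voting with noise on the scale of the budget.

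In the second setting the budget is unlimited, voters are deterministic with unbiased $d$-dimensional preferences, and the issues cancel under some positive weighting. If $d$ and $n/d$ tend to infinity, the largest number of strict supporters is $n/2+(1.0906\ldots+o(1))\sqrt{nd}$. The constant has a closed form and can be approached in polynomial time. It also gives the sharp constant in the Rademacher complexity of homogeneous halfspaces on Gaussian data.
\end{abstract}

\section{INTRODUCTION}

The outcome of an election depends on which issues voters have in mind when they vote. A malicious party can therefore interfere without touching a ballot or changing an opinion, simply by making some issues more prominent than others. \citet{estornell} formalized this threat as a problem of election control \citep{btt} in the spatial model of voting. Voters compare candidates by a weighted distance, and an attacker perturbs the weights. They proved that optimal manipulation is NP-hard with two candidates, under both deterministic and stochastic voting. Their algorithms need very few voters, very few issues, or voting probabilities that are linear in the weights.

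These results leave two basic questions open. How large a lead can an attacker with a given budget overturn? And does hardness protect elections that were not built by a reduction? We study both for a multivariate normal electorate, a classical model of spatial theory \citep{davis,enelow}. The difficult case is a close race in which no issue clearly favors either candidate. The attacker must then exploit the particular voters who happen to be nearly indifferent, and faces a highly nonconvex objective.

We determine the optimum of this objective to leading order and show that it can be approached efficiently. Theorem~\ref{thm:small} treats close races with many issues, many more voters, and a small Euclidean budget. The issues may be correlated and biased, subject to the conditions of Definition~\ref{def:close}. For deterministic voters and $\ell$ independent, identically distributed, unbiased issues of equal weight, the best change of the weights by a small relative amount $b$ gains
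\[
(1+o(1))\Big(\frac{27}{2\pi^2}\Big)^{1/4}\sqrt{b\,n\,\ell}
\]
votes. The natural attack, which moves the weights toward the average preference of the swing voters, obtains only about $31\%$ of this. An attack that repeatedly narrows its set of swing voters obtains all but an $\epsilon$ fraction, using a constant number of passes over the electorate. In the same example we derive the limit law of the cheapest winning manipulation, and show that hardness gives almost no protection even at the critical budget (Corollary~\ref{cor:law}). Theorem~\ref{thm:stoch} extends the formula and the attack to probit and logit voting with noise on the scale of the budget.

Theorem~\ref{thm:large} treats an unlimited budget. Here voters are deterministic and unbiased, their preferences have $d$ underlying dimensions, and the issues cancel under some positive weighting. The attacker's problem becomes that of finding the hemisphere that contains the most of $n$ random points in $\R^d$. For $1\ll d\ll n$ we show that the optimum is $n/2+(\Gamma_\infty+o(1))\sqrt{nd}$, where
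\begin{equation}\label{eq:ginf}
\Gamma_\infty=\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi/2+\ln(1+\sqrt2)}{\sqrt2}\Big)=1.0906\ldots,
\end{equation}
and that this too can be approached in polynomial time. It follows that the Rademacher complexity of homogeneous halfspaces on Gaussian data is asymptotic to $2\Gamma_\infty\sqrt{d/n}$. The exact computation of this constant is raised as an open question by \citet[Section~7.4.2]{aubin}.

\medskip
\noindent{\bf Related Work }
Control by selecting issues was introduced by \citet{lu}, and \citet{estornell} generalized it to weights. \citet{wu} manipulate the perceived position of a candidate, and \citet{shaki} study competing campaigns when voting probabilities are linear in relative salience. Reweighting is also an instance of mixture selection \citep{cheng}. The approximation schemes of that framework lose an additive $\epsilon n$ votes, which exceeds the entire gain in our settings. That NP-hard voting problems can be easy on random inputs is well known for strategic voting \citep{procaccia,xia,walsh}. We know of no earlier average-case analysis of issue weights.

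Our methods come from the theory of spin glasses. The upper bound adapts the interpolation of \citet{guerra}, after a Gaussian replacement in the manner of \citet{chatA} and \citet{dms}. The convexity condition that makes it tight is the criterion for full replica symmetry breaking in spherical models \citep{chensen}. Local Gaussian limits of halfspace counts appear, in fixed dimension, in \citet{kim}. High-dimensional fields with isotropic increments were studied by \citet{fyodorov} and \citet{klimovsky}, and related fields with a quadratic potential by \citet{benarous}. Our attack is an orthogonalized form of the two-stage message passing of \citet{sellke} and \citet{elalaoui}, which builds on \citet{bolthausen}, \citet{subag} and \citet{montanari}.

The closest results are those of \citet{mz} and \citet{hss}. For a fixed ratio $n/d$, they use stochastic control to characterize what message passing and Lipschitz algorithms achieve on objectives of this kind over the sphere. In those papers the true optimum is conjectured or left open. We work with $n/d\to\infty$, where we can prove a matching upper bound and verify that the objectives arising from voting leave no gap.

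\section{MODEL}

We use the model of \citet{estornell} with two candidates and Euclidean norms. The candidates $\bc_1,\bc_2$ and the voters $\bv_1,\dots,\bv_n$ are points of $\R^\ell$. A \emph{weight vector} $\bw$ has nonnegative entries that sum to one, and the squared distance from voter $j$ to candidate $i$ is $\sum_kw_k(c_{i,k}-v_{j,k})^2$. Define the \emph{preference vector} $\ba_j$ by
\[
a_{j,k}=(c_{2,k}-v_{j,k})^2-(c_{1,k}-v_{j,k})^2 .
\]
Voter $j$ prefers $\bc_1$ when the margin $\ip{\bw}{\ba_j}$ is positive. The attacker supports $\bc_1$ and chooses a perturbation $\bx$. It is \emph{feasible} if $\bw+\bx$ is a weight vector and $\|\bx\|_2\le B$. We consider two kinds of voter behavior.
\begin{enumerate}
\item \textbf{Deterministic voting:} Voter $j$ votes for $\bc_1$ exactly when $\ip{\bw+\bx}{\ba_j}>0$.
\item \textbf{Stochastic voting:} Voter $j$ votes for $\bc_1$ with probability $f(\ip{\bw+\bx}{\ba_j}/B)$, where
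\begin{equation}\label{eq:f}
f(t)=\mathbb P\big(t+\sqrt T g>0\big).
\end{equation}
Here $g$ is standard normal, and $T\ge0$ is independent of $g$, with a fixed law of finite mean.
\end{enumerate}
We call $f$ a \emph{response function}. Deterministic voting is the case $T=0$. Let $V(\bx)$ be the expected number of votes for $\bc_1$, given the voters' positions. \emph{Max Support} asks to maximize $V(\bx)$, and \emph{Majority Vote} asks for a feasible $\bx$ with $V(\bx)\ge n/2$.

The voters are drawn independently from a normal distribution. Since $\ba_j$ is an affine function of $\bv_j$, we have $\ba_j\sim N(\bmu,\Sigma)$. The attacker knows $\bmu$, $\Sigma$ and all the $\ba_j$. Let $\bmu^\perp$ be the projection of $\bmu$ orthogonal to the all-ones vector $\mathbf 1$. Let $\bh=\bmu^\perp/\|\bmu^\perp\|$, or $\bh=0$ if $\bmu^\perp=0$. Put
\[
s=\sqrt{\bw^\top\Sigma\bw},\quad b=\frac Bs,\quad N=bn,\quad S=\sqrt{N\ell},\quad
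\eta=\|\bmu^\perp\|\sqrt{\frac N{2\pi\ell}},\quad \omega=\|\Sigma\|+\|\bmu\|^2 .
\]
Thus $b$ is the relative budget and $N$ is the order of the number of swing voters. Promoting the issues on which $\bc_1$ is popular on average gains about $\eta S$ votes.

\begin{definition}\label{def:close}
A sequence of elections with $\ell\to\infty$ is a \emph{close race with a small budget} if the following hold.
\begin{enumerate}
\item[(A1)] The issues are nondegenerate: $\Sigma\succeq I$ and $\tr\Sigma+\|\bmu\|^2\le\Lambda\ell$ for a constant $\Lambda$.
\item[(A2)] The budget is small: $b^2\omega\to0$ and $B\big(\|\bh\|_\infty+\sqrt{(\log\ell)/\ell}\big)=o(\min_kw_k)$.
\item[(A3)] There are many voters: $N/\big(\ell(\omega+\log^2(1/b))\big)\to\infty$.
\item[(A4)] The race is close: $n|\ip{\bmu}{\bw}|/s=O((1+\eta)S)$.
\end{enumerate}
\end{definition}

Condition (A1) allows strong correlations, such as a left--right axis with eigenvalue of order $\ell$. Given (A1), condition (A2) holds whenever $B=o(\min_kw_k)$. Condition (A4) says that the expected lead is at most a constant times what the attacker will turn out to gain. Under (A1) and (A3), at most $\ell=o(S)$ voters can be tied at once, so the tie-breaking rule is immaterial.

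We write $\tau(A)$ for the trace of $A$ divided by its dimension, and $A+\zeta$ for $A+\zeta I$. Unmarked norms are Euclidean or operator norms. The symbols $o_P$ and $O_P$ refer to bounds in probability, and ``with high probability'' means with probability tending to one. Constants $c,C>0$ may depend on $\Lambda$, on the law of $T$, and on accuracy parameters fixed earlier. Running times are in real arithmetic with Gaussian sampling, and scalar integrals and equations are treated as solved exactly.

\section{DETERMINISTIC VOTING}

We first bound what any attacker can do, and then construct an efficient attack. Finally we show that the two bounds meet, for small budgets and for unlimited ones. The analysis of deterministic voters passes through slightly noisy ones, so the lemmas allow any response function $f$. We write $f_\sigma(t)=\E f(t+\sigma g)$, which amounts to replacing $T$ by $T+\sigma^2$.

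In Sections~\ref{sec:limits} and~\ref{sec:attack}, $\bz_1,\dots,\bz_n$ are independent standard normal vectors in $\R^d$, and
\[
0<b\le1,\qquad N=bn,\qquad S=\sqrt{Nd},\qquad d\to\infty,\qquad \frac{N}{d\log^2(2/b)}\to\infty .
\]

\subsection{LIMITS ON THE POWER OF CONTROL}\label{sec:limits}

For $\theta=(\bv,t)\in\R^d\times\R$, put $U_j(\theta)=\ip{\bv}{\bz_j}+t$ and $U=U_1$. The centered vote count is
\[
X_f(\theta)=\sum_j\big[f(U_j(\theta))-\E f(U_j(\theta))\big].
\]
Let $\rho(\theta,\theta')$ be the probability that $U(\theta)$ and $U(\theta')$ have different signs. This is the expected number of zeros of $U$ on the segment $\theta^\alpha=(\bv^\alpha,t^\alpha)=(1-\alpha)\theta+\alpha\theta'$. If $\bv^\alpha$ never vanishes, Rice's formula gives
\begin{equation}\label{eq:rice}
\rho(\theta,\theta')=\int_0^1\frac{\varphi(t^\alpha/\|\bv^\alpha\|)}{\|\bv^\alpha\|}\,
\E\Big[|U(\theta')-U(\theta)|\;\Big|\;U(\theta^\alpha)=0\Big]\,d\alpha ,
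\end{equation}
where $\varphi$ is the standard normal density. The conditioned difference is normal. Its variance is at most $\|\bv-\bv'\|^2$, and its mean is within $\|\bv-\bv'\|\,|t^\alpha|/\|\bv^\alpha\|$ of $t'-t$. Hence
\begin{equation}\label{eq:lip}
\rho(\theta,\theta')\le Cb\,\|\theta-\theta'\|\qquad\text{whenever }\|\bv\|\ge1/(2b),
\end{equation}
the bound being trivial if $\|\theta-\theta'\|>1/(4b)$.

Our first lemma lets us discretize the attacker's choices and smooth the voters.

\begin{lemma}\label{lem:mod}
Suppose that $\|\bv\|\ge1/(2b)$ on a set $\Theta$, and that $\Theta$ contains a $\delta$-net of size at most $(C/\delta)^d$ for each $\delta\le1$. Then for fixed $\delta,\sigma\in(0,1]$, both in expectation and with high probability,
\[
\sup_{\theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le\delta}|X_f(\theta)-X_f(\theta')|\le(C\delta^{1/4}+o(1))S,
\qquad
\sup_\Theta|X_f-X_{f_\sigma}|\le(C\sigma^{1/4}+o(1))S,
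\]
where $C$ does not depend on $\delta$ or $\sigma$.
\end{lemma}

\begin{proof}
First let $T=0$, and let $\delta>0$ be arbitrary. We show that the first supremum has expectation at most $C(\delta^{1/4}+\delta^{1/2})S+o(S)$, uniformly in $\delta$ and $\Theta$. We may assume $\delta\ge d/N$. Approximate each $\theta$ by its nearest points in nets of radii $2^{-i}$. Here $i$ runs from the least $i\ge0$ with $2^{-i}\le\delta$ to the least $i$ with $2^{-i}\le d/N$.

There are at most $e^{C(i+1)d}$ links between levels $i$ and $i+1$, and each has $\rho\le Cb2^{-i}$ by \eqref{eq:lip}. By Bernstein's inequality, the largest increment of $X_f$ over these links has expectation at most
\[
CS\sqrt{(i+1)2^{-i}}+C(i+1)d .
\]
The coarsest approximations of $\theta$ and $\theta'$ are within $3\delta$ of each other, so those links obey the same bound with $\delta$ in place of $2^{-i}$. The total is at most $C(\delta^{1/4}+\delta^{1/2})S+Cd\log^2(N/d)$.

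The increments below the finest net are differences of centered counts of sets, each of which is a difference of two halfspaces. These sets have probability $O(d/n)$ and form a class of VC dimension $O(d)$. For a class of VC dimension $D$ whose sets have probability at most $p\le1/2$, the largest absolute centered count has expectation at most $C\sqrt{nDp\log(1/p)}+CD\log(1/p)$ \citep{gine}. Here this is $O(d\log(n/d))$. Both $d\log^2(N/d)$ and $d\log(n/d)$ are $o(S)$, which proves the claim.

For general $T$, the process $X_f$ is an average of translates in $t$ of the process for $T=0$. This gives the first bound in expectation. For the second, apply the claim with $\delta=\sigma|g|$ to the union of two translates of $\Theta$, and average. Finally, the variance of a supremum of centered sums of bounded i.i.d.\ terms is at most a constant times the sum of its mean and the largest variance of a single sum \citep[Chapter~11]{blm}. Here that is $O(S+N)=o(S^2)$, so both bounds hold with high probability.
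\end{proof}

On a net, the vote count can be replaced by a Gaussian process.

\begin{lemma}\label{lem:gauss}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered processes on a set of size at most $e^{Cd}$. Suppose that $|\xi_j|\le2$, that all variances are at most $v\le4$, and that $(v/b)^2=o(N/d)$. Let $G$ be the centered Gaussian process with the covariance of $\sum_j\xi_j$. Then, uniformly over deterministic functions $h$,
\[
\E\max\Big(h+\sum_j\xi_j\Big)=\E\max(h+G)+o(S).
\]
\end{lemma}

\begin{proof}
For $\beta\le1$, replacing the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$ costs at most $Cd/\beta$. Replace the summands by Gaussian ones, one at a time. Let $\langle\cdot\rangle$ be the Gibbs average determined by $h$ and the other summands. Adding a summand $\xi$ increases the soft maximum by
\[
\beta^{-1}\log\langle e^{\beta\xi}\rangle=\langle\xi\rangle+\tfrac\beta2\big(\langle\xi^2\rangle-\langle\xi\rangle^2\big)+\text{remainder}.
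\]
The first two terms have the same expectation for both versions of $\xi$. By Jensen's inequality, the third derivative of $\alpha\mapsto\log\langle e^{\alpha\xi}\rangle$ is at most $8\langle|\xi|^3e^{\alpha(\xi-\langle\xi\rangle)}\rangle$ in absolute value. For $0\le\alpha\le1$ this has expectation at most $Cv$, by boundedness in one case and by Cauchy--Schwarz in the other. The total error is therefore at most $Cd/\beta+Cnv\beta^2$. Take $\beta=L\sqrt{d/N}$ with $L\to\infty$ sufficiently slowly.
\end{proof}

The main upper bound is a form of Guerra's interpolation. It holds in every dimension and does not require the points to lie on a sphere.

\begin{lemma}\label{lem:guerra}
Let $K$ be positive, strictly decreasing and continuously differentiable on $[0,u_*]$, and put $J=-K'$. Let $\zeta_u=\psi(K(u))$, where $\psi$ is continuous, convex and nondecreasing, and $\zeta_{u_*}=0$. Let $H$ be a centered Gaussian process on a finite set $\mathcal Y\subset\R^d$ with
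\[
\E\big(H(\by)-H(\by')\big)^2\le\frac2d\int_0^{\|\by-\by'\|^2/2}K(\min\{u,u_*\})\,du .
\]
Then for every positive definite $M$,
\[
\E\max_{\by}\Big[H(\by)-\tfrac12\by^\top M\by\Big]\le\tfrac12K(u_*)\tau(M^{-1})+\tfrac12\int_0^{u_*}\Big[\zeta_u+J(u)\,\tau\big((M+\zeta_u)^{-1}\big)\Big]du .
\]
\end{lemma}

\begin{proof}
Absorbing $1/d$ into $K$, we drop that factor and prove the bound with $\tr$ in place of $\tau$. By uniform approximation, we may assume that $\psi$ is piecewise linear, with knots $K(u_*)=K_0<\dots<K_R=K(0)$ and slopes $0<\beta_1\le\dots\le\beta_R$. Put $\beta_0=0$, and choose a large $\beta=\beta_{R+1}>\beta_R$. Let $\Delta_0=K_0$, $\Delta_i=K_i-K_{i-1}$, and $\psi_i=\psi(K_i)=\sum_{k\le i}\beta_k\Delta_k$.

Take independent standard normal vectors $\bg_0,\dots,\bg_R$, and put $\bG_i=\sum_{k\le i}\sqrt{\Delta_k}\,\bg_k$. For $\alpha\in[0,1]$ define
\begin{gather*}
\mathcal E(\by)=\sqrt\alpha\,H(\by)+\sqrt{1-\alpha}\,\ip{\bG_R}{\by}-\tfrac12\by^\top\big(M+(1-\alpha)\psi_R\big)\by,\\
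F_R=\frac1\beta\log\sum_{\by}e^{\beta\mathcal E(\by)},\qquad
F_{i-1}=\frac1{\beta_i}\log\E_{\bg_i}e^{\beta_iF_i},\qquad \Psi(\alpha)=\E F_0 .
\end{gather*}
The quantity to be bounded is at most $\Psi(1)$.

Let $\widetilde\E$ denote expectation over $(H,\bg_0,\dots,\bg_R,\by)$ under the law whose density, relative to Gaussian measure times counting measure, is
\[
e^{\beta(\mathcal E(\by)-F_R)}\prod_{i=1}^Re^{\beta_i(F_i-F_{i-1})}
=\exp\Big(\beta\mathcal E(\by)-\sum_{i=0}^R(\beta_{i+1}-\beta_i)F_i\Big).
\]
Then $\Psi'(\alpha)=\widetilde\E\,\partial_\alpha\mathcal E(\by)$. Let $\by^{(i)}$ be a copy of $\by$ that is conditionally independent of it given $H,\bg_0,\dots,\bg_i$.

Say that $H$ has level $0$ and that $\ip{\bg_k}{\cdot}$ has level $k$. A process of level $k$ does not affect $F_i$ for $i<k$. For $i\ge k$, the gradient of $F_i$ with respect to $\mathcal E$ is the conditional law of $\by^{(i)}$. Suppose such a process has covariance $Q$ and enters $\mathcal E$ with coefficient $\sqrt a$. Gaussian integration by parts shows that the derivative of $\Psi$ with respect to $a$ is
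\[
\tfrac12\widetilde\E\Big[\beta_kQ(\by,\by)+\sum_{i\ge k}(\beta_{i+1}-\beta_i)\big(Q(\by,\by)-Q(\by,\by^{(i)})\big)\Big].
\]
Since $\by$ and $\by^{(i)}$ are exchangeable, each difference may be replaced by half the variance of the corresponding increment. The terms $\beta_kQ(\by,\by)$ contribute $-\frac12\psi_R\widetilde\E\|\by\|^2$ to $\Psi'$, which cancels the derivative of the quadratic term. Writing $u_i=\|\by-\by^{(i)}\|^2/2$, we obtain
\begin{align*}
2\Psi'(\alpha)&\le\sum_{i=0}^R(\beta_{i+1}-\beta_i)\,\widetilde\E\int_0^{u_i}\big(K(\min\{u,u_*\})-K_i\big)\,du\\
&\le\int_0^{u_*}\sum_{i=0}^R(\beta_{i+1}-\beta_i)(K(u)-K_i)_+\,du=\int_0^{u_*}\zeta_u\,du .
\end{align*}

At $\alpha=0$, maximizing over all of $\R^d$ gives $F_R\le\beta^{-1}\log|\mathcal Y|+\frac12\bG_R^\top(M+\psi_R)^{-1}\bG_R$. By a Gaussian integral, step $i$ of the recursion turns $\frac12\bG_i^\top(M+\psi_i)^{-1}\bG_i$ into the same expression with index $i-1$, plus
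\[
\frac1{2\beta_i}\log\frac{\det(M+\psi_i)}{\det(M+\psi_{i-1})}=\frac12\int_{K_{i-1}}^{K_i}\tr\,(M+\psi(\kappa))^{-1}\,d\kappa .
\]
The final expectation over $\bg_0$ gives $\frac12K_0\tr M^{-1}$. Add these terms, substitute $\kappa=K(u)$, and let $\beta\to\infty$.
\end{proof}

\subsection{AN EFFICIENT ATTACK}\label{sec:attack}

In this subsection $T\ge\sigma^2$ for a fixed $\sigma>0$, so $f'$ and $f''$ are bounded. Let $Z$ be the matrix with rows $\bz_j$. The voters have i.i.d.\ initial margins $m_j$, independent of $Z$, and a move $\by$ changes the margins to $m_j+\ip{\by}{\bz_j}$. Let $Y(\by)$ be the sum $\sum_j[f(m_j+\ip{\by}{\bz_j})-f(m_j)]$ minus its expectation for fixed $\by$.

We assume that $\mathbb P(t\le m_1\le t+1)\le Cb$ for all $t$. Since $f'$ is a mixture of normal densities of variance $\sigma^2$, this gives
\begin{equation}\label{eq:local}
\E f'(m_1+t)\le Cb\qquad\text{for all }t .
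\end{equation}
We also assume that there are a function $K$ and a bounded $r>0$ such that, uniformly over $q\in[0,r]$,
\begin{equation}\label{eq:kernel}
b^{-1}\E\big[f'(m_1+G)f'(m_1+G')\big]=K(r-q)+o(1).
\end{equation}
Here $G,G'$ are centered, jointly normal and independent of $m_1$, with variances $r$ and covariance $q$.

Algorithm~\ref{alg} follows a \emph{schedule}, which consists of noise levels $u_1,\dots,u_R\ge0$ and deterministic matrices $C_{k,i}$. In round $k$ it weights each voter by how likely that voter is to be indifferent after further noise of variance $u_k$. It then aggregates the voters' preferences, keeping only what earlier rounds have not revealed.

\begin{algorithm}[ht]
\KwResult{a move $\by_R$ that gains votes for $\bc_1$}
Draw independent standard normal vectors $\bgam_0,\bgam'_1,\dots,\bgam'_R\in\R^d$\;
\For{$k=1,\dots,R$}{
$\by_k\leftarrow d^{-1/2}\sum_{i=0}^{k-1}C_{k,i}\bgam_i$\;
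$p_{k,j}\leftarrow\E_gf'\big(m_j+\ip{\by_k}{\bz_j}+\sqrt{u_k}\,g\big)$ for every voter $j$\;
Let $\hat\by_k$ and $\hat\bp_k$ be the next Gram--Schmidt unit vectors of the sequences $(\by_i)$ and $(\bp_i)$\;
Let $\Pi_k$ be the projection onto the span of $\hat\by_1,\dots,\hat\by_k$\;
$\bgam_k\leftarrow(I-\Pi_k)Z^\top\hat\bp_k+\Pi_k\bgam'_k$\;
}
\Return $\by_R$
\caption{Following the swing voters}\label{alg}
\end{algorithm}

If a Gram--Schmidt residual vanishes, we use a unit vector orthogonal to the earlier ones, chosen by a fixed rule.

\begin{lemma}\label{lem:evolve}
Suppose that $R$ and all $\|C_{k,i}\|$ are bounded. Put $Q_{kk'}=\sum_i\tau(C_{k,i}^\top C_{k',i})$ and $W_{kk'}=K(r-Q_{kk'})$. Suppose that $Q_{kk'}\ge0$, that $Q_{kk}=r-u_k$, and that $u_R=0$. Suppose further that the leading $(R-1)\times(R-1)$ block of $W$ has eigenvalues bounded away from zero, and let $L$ be the lower triangular Cholesky factor of $W$. Then the $\bgam_i$ are independent standard normal vectors, and
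\[
Y(\by_R)=S\Big(\sum_{i=1}^{R-1}L_{R,i}\,\tau(C_{R,i})+o_P(1)\Big).
\]
\end{lemma}

\begin{proof}
The algorithm sees $Z$ only through $Z\hat\by_1,Z^\top\hat\bp_1,Z\hat\by_2,\dots$, and each query is determined by the past. Let $P_k$ be the projection onto the span of $\hat\bp_1,\dots,\hat\bp_k$. By induction on the queries, the unrevealed block of $Z$ is a standard Gaussian matrix between the orthogonal complements of the queried vectors, independent of the past and of the margins. Put $\bg_k=(I-P_{k-1})Z\hat\by_k+P_{k-1}\bg'_k$, with fresh standard normal vectors $\bg'_k\in\R^n$. It follows that $\bgam_0,\bg_1,\bgam_1,\bg_2,\dots$ are standard normal, and independent of each other and of the margins.

For $i<k$ we have $\ip{Z^\top\hat\bp_i}{\hat\by_k}=\ip{\bgam_i}{\hat\by_k}$. Therefore
\[
Z\hat\by_k=\bg_k+\sum_{1\le i<k}\big(\ip{\bgam_i}{\hat\by_k}-\ip{\hat\bp_i}{\bg_k}\big)\hat\bp_i .
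\]
The numbers $\ip{\hat\bp_i}{\bg_k}$ for $i<k$, and $\ip{\bgam_i}{\hat\by_k}$ for $i\ge k$, are standard normal. Expanding $\by_k$ in the basis $(\hat\by_i)$ thus gives
\begin{equation}\label{eq:decomp}
Z\by_k=\bG_k+\sum_{1\le i<k}\big(\ip{\bgam_i}{\by_k}+O_P(1)\big)\hat\bp_i,
\qquad \bG_k=\sum_{i\le k}\ip{\by_k}{\hat\by_i}\bg_i .
\end{equation}
By Chebyshev's inequality, $\ip{\bgam_i}{\by_k}=\sqrt d\,\tau(C_{k,i})+O_P(1)$ and $\ip{\by_k}{\by_{k'}}=Q_{kk'}+o_P(1)$. In particular, $\|Z\by_k-\bG_k\|=O_P(\sqrt d)$.

The $\by_k$ depend only on the $\bgam_i$. Given these, the rows $(m_j,G_{1,j},\dots,G_{R,j})$ are i.i.d., and the covariances of the $G_{k,j}$ are $\ip{\by_k}{\by_{k'}}$. Replacing $Z\by_k$ by $\bG_k$ changes $\bp_k$ by $O_P(\sqrt d)=o_P(\sqrt N)$ in norm. After this replacement, $\ip{\bp_k}{\bp_{k'}}$ is a sum of bounded nonnegative i.i.d.\ terms with total mean $O(N)$, by \eqref{eq:local}. Its variance is therefore $O(N)$. By \eqref{eq:local} and the bound on $f''$, its mean changes by $o(N)$ when the covariances change by $o(1)$. Now \eqref{eq:kernel} gives $\ip{\bp_k}{\bp_{k'}}/N=W_{kk'}+o_P(1)$. Hence $\ip{\hat\bp_i}{\bp_R}=\sqrt N(L_{R,i}+o_P(1))$ for $i<R$.

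Finally, Taylor's theorem and \eqref{eq:decomp} give
\[
\sum_jf(m_j+\ip{\by_R}{\bz_j})=\sum_jf(m_j+G_{R,j})+\sum_{1\le i<R}\ip{\hat\bp_i}{\bp_R}\ip{\bgam_i}{\by_R}+O_P(d+\sqrt N).
\]
Given the $\bgam_i$, the mean of $\sum_j[f(m_j+G_{R,j})-f(m_j)]$ is exactly the centering term in $Y(\by_R)$. Its variance is $O(N)$ by \eqref{eq:local}. Since $d+\sqrt N=o(S)$, the lemma follows.
\end{proof}

We now choose the schedule. It first iterates at a fixed noise level $u_*$, and then lowers the noise gradually to zero.

\begin{lemma}\label{lem:schedule}
Suppose that $K$ is a fixed smooth function that is positive, strictly decreasing and strictly convex, and put $J=-K'$. For $0\le u\le u_*$, let $A_u$ be symmetric matrices with $cI\preceq A_u\preceq CI$ that are $C$-Lipschitz in $u$. Write $A=A_{u_*}$, and suppose that
\[
J(u)\tau(A_u^2)=1\ \text{ for }u<u_*,\qquad J(u_*)\tau(A^2)\le1,\qquad r=u_*+K(u_*)\tau(A^2).
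\]
Then for each $\epsilon>0$ there is a schedule with a bounded number of rounds whose output $\by$ is centered normal, with covariance of norm $O(1/d)$. For any deterministic $M$ with $\|M\|\le2$, with high probability,
\begin{align*}
Y(\by)/S&\ge K(u_*)\tau(A)+\int_0^{u_*}J(u)\tau(A_u)\,du-\epsilon,\\
\Big|\by^\top M\by&-K(u_*)\tau(AMA)-\int_0^{u_*}J(u)\tau(A_uMA_u)\,du\Big|\le\epsilon .
\end{align*}
In particular, $\|\by\|^2$ is within $\epsilon$ of $r$.
\end{lemma}

\begin{proof}
In rounds $k\le R_0$ take $u_k=u_*$ and
\[
\by_1=\sqrt{K(u_*)/d}\;A\bgam_0,\qquad \by_{k+1}=d^{-1/2}A\sum_{i=1}^kL_{k,i}\bgam_i\quad(k<R_0).
\]
This is not circular, because row $k$ of $L$ depends only on the first $k$ rounds of the schedule. We have $Q_{k+1,k'+1}=\tau(A^2)W_{kk'}$. Put $q_*=r-u_*$. By induction, $Q_{kk}=q_*$ and $Q_{kk'}=q_k$ for $k<k'$, where
\[
q_1=0,\qquad q_{k+1}=\tau(A^2)K(r-q_k).
\]
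The map defining this recursion is increasing and strictly convex. It fixes $q_*$ and has slope at most one there. Hence $q_k$ increases strictly to $q_*$. The map depends only on $(u_*,q_*)$, which ranges over a compact set, so the convergence is uniform by Dini's theorem.

On these rounds, $W$ is the sum of the positive semidefinite matrix with entries $K(r-q_{\min\{k,k'\}})$ and the diagonal matrix with entries $K(u_*)-K(r-q_k)>0$. By compactness, its eigenvalues are bounded away from zero for fixed $R_0$.

If $u_*=0$, stop here. Otherwise fix a small $\delta_0>0$, and divide $[0,u_*]$ into $\lceil u_*/\delta_0\rceil$ steps of equal length $\delta$. For $k\ge R_0$, until the noise level reaches zero, take
\[
u_{k+1}=u_k-\delta,\qquad \by_{k+1}=\by_k+\sqrt{\delta J(u_{k+1})/d}\;A_{u_{k+1}}\bgam_k .
\]
Then $Q_{kk}=r-u_k$, and $Q_{k+1,i}=Q_{k,i}$ for $i\le k$. So row $k+1$ of $L$ repeats row $k$ and appends the entry $\sqrt{K(u_{k+1})-K(u_k)}$. Either there is just one such round or $\delta\ge\delta_0/2$. In both cases the eigenvalue condition of Lemma~\ref{lem:evolve} holds. The sum in that lemma equals
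\[
\tau(A)K(r-q_{R_0-1})+\sum_{k=R_0}^{R-1}L_{k,k}\sqrt{\delta J(u_{k+1})}\;\tau(A_{u_{k+1}}).
\]
The first term tends to $K(u_*)\tau(A)$ as $R_0\to\infty$. The term with $k=R_0$ is nonnegative, and the others form a Riemann sum that tends to $\int_0^{u_*}J\tau(A_u)$ as $\delta_0\to0$. Similarly, $\by^\top M\by=\sum_i\tau(C_{R,i}^\top MC_{R,i})+o_P(1)$. This sum is $K(u_*)\tau(AMA)$ plus a Riemann sum for the second integral.
\end{proof}

\subsection{SMALL BUDGETS}

Let $T'$ be an independent copy of $T$, and define
\begin{equation}\label{eq:K}
K(u)=\frac1{2\pi}\E(2u+T+T')^{-1/2},\qquad J(u)=-K'(u)=\frac1{2\pi}\E(2u+T+T')^{-3/2}.
\end{equation}
For deterministic voting, $J(u)=(2u)^{-3/2}/(2\pi)$. The optimal gain will be $\Gamma S$, where
\begin{equation}\label{eq:gamma}
\begin{aligned}
\Gamma&=\min_{\lambda>0}\Big\{\frac\lambda2+\frac{\eta^2}{2\lambda}+\mathcal P(\lambda\Sigma^{-1})\Big\},\\
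\mathcal P(M)&=\frac12\int_0^\infty\min_{\zeta\ge0}\Big\{\zeta+J(u)\,\tau\big((M+\zeta)^{-1}\big)\Big\}\,du .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:small}
Suppose that voting is deterministic and (A1)--(A4) hold. Then
\[
\max_{\bx\text{ feasible}}V(\bx)-V(0)=(1+o_P(1))\,\Gamma\sqrt{bn\ell}.
\]
For each fixed $\epsilon>0$, a randomized attack using $O(n\ell+\ell^3)$ operations finds, with high probability, a feasible $\bx$ with $V(\bx)-V(0)\ge(1-\epsilon)\Gamma\sqrt{bn\ell}$.
\end{theorem}

\begin{proof}
We keep $T$ general, so that the proof can be reused in Section~\ref{sec:stoch}. The assumption $T=0$ is used only to verify \eqref{eq:convex} below. It suffices to construct the attack and to bound the expected optimal gain by $(1+o(1))\Gamma S$. Convergence in probability then follows, because the optimal gain is nonnegative.

\emph{Step 1: centering and smoothing.} Write $\ba_j=\bmu+\Sigma^{1/2}\bz_j$, and put
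\[
\theta(\bx)=\big(\Sigma^{1/2}(\bw+\bx),\ \ip{\bmu}{\bw+\bx}\big)/B,\qquad
\Theta=\{\theta(\bx):\|\bx\|\le B,\ \bx\perp\mathbf 1\}.
\]
All of $\Theta$ lies within $\sqrt\omega$ of $\theta(0)$. By (A2)--(A4), $b\|\bv\|\to1$ and $bt\to0$ uniformly over $(\bv,t)\in\Theta$. The set $\Theta$ lies in an $\ell$-dimensional ellipsoid whose squared semiaxes sum to at most $\Lambda\ell$. Comparing volumes and using the AM--GM inequality, a $\delta$-separated subset has at most $(2+8\Lambda/\delta^2)^{\ell/2}$ points. So Lemma~\ref{lem:mod} applies with $d=\ell$.

With $\Phi$ the normal distribution function, we have uniformly
\[
\E V(\bx)=n\,\E\,\Phi\Big(\frac t{\sqrt{\|\bv\|^2+T}}\Big)=\frac n2+(1+o(1))\frac{n\ip{\bmu}{\bw+\bx}}{\sqrt{2\pi}\,s}.
\]
By (A4), therefore,
\begin{equation}\label{eq:split}
V(\bx)-V(0)=S\eta\ip{\bh}{\bx}/B+X_f(\theta(\bx))-X_f(\theta(0))+o((1+\eta)S).
\end{equation}

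The inner minimum in \eqref{eq:gamma} is at most $\min\{2\sqrt J,\,J\tau(M^{-1})\}$, and $J(u)\le u^{-3/2}$. Hence $\mathcal P(M)\le C\tau(M^{-1})^{1/3}$. Also $\mathcal P(\lambda\Sigma^{-1})\ge\mathcal P(\lambda I)>0$. It follows that
\[
c(1+\eta)\le\Gamma\le\eta+C .
\]
Replacing $T$ by $T+\sigma^2$ shifts the argument of $J$ by $\sigma^2$, so it changes $\Gamma$ by at most $\int_0^{\sigma^2}\sqrt J\le C\sqrt\sigma$. By Lemma~\ref{lem:mod}, it changes \eqref{eq:split} uniformly by at most $(C\sigma^{1/4}+o(1+\eta))S$. We may thus make this replacement, for an arbitrarily small fixed $\sigma>0$.

\emph{Step 2: convexity.} After smoothing, deterministic voting has $T=\sigma^2$, so $\sqrt J=2\pi K^{3/2}$. In particular,
\begin{equation}\label{eq:convex}
\sqrt{J(u)}\ \text{ is a convex function of }K(u).
\end{equation}
For positive definite $M$, let $\chi(\zeta)=\tau((M+\zeta)^{-2})^{-1/2}$. This is a power mean, with exponent $-2$, of affine functions of slope one. It is therefore concave, with slope at least one. The inner minimum in \eqref{eq:gamma} is attained uniquely at
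\[
\zeta_u=\chi^{-1}\big(\max\{\sqrt{J(u)},\chi(0)\}\big).
\]
By \eqref{eq:convex}, $\zeta_u$ is a convex nondecreasing function of $K(u)$. Let $u_*$ be the least $u\ge0$ with $\zeta_u=0$. Since $\int_{u_*}^\infty J=K(u_*)$, the bound of Lemma~\ref{lem:guerra} with this choice is exactly $\mathcal P(M)$.

\emph{Step 3: the upper bound.} Restrict $\theta$ to a $\delta$-net of $\Theta$, for a fixed small $\delta$. By Lemma~\ref{lem:mod}, this changes the expected maximum of \eqref{eq:split} by at most $(C\delta^{1/4}+o(1))(1+\eta)S$. By \eqref{eq:lip} and (A3), Lemma~\ref{lem:gauss} applies with $v=Cb\sqrt\omega$. So we may replace $X_f(\theta)-X_f(\theta(0))$ by a Gaussian process with the same covariance.

To bound its increments, let $\nu,\nu'$ be independent copies of $\sqrt Tg$, and write $\theta+\nu$ for $(\bv,t+\nu)$. Expanding the square gives
\[
\E\big(f(U(\theta))-f(U(\theta'))\big)^2
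=\E\Big[\rho(\theta+\nu,\theta'+\nu')-\tfrac12\rho(\theta+\nu,\theta+\nu')-\tfrac12\rho(\theta'+\nu,\theta'+\nu')\Big].
\]
By \eqref{eq:rice}, the first term is at most
\[
\frac{(1+o(1))b}{\sqrt{2\pi}}\Big(\E\big|\,\|\bv-\bv'\|g+\nu'-\nu\big|+|t-t'|+o(1)\|\bv-\bv'\|\Big).
\]
By dominated convergence, the two subtracted terms total $b(\E|\nu-\nu'|+o(1))/\sqrt{2\pi}$. Since $2\int_0^uK=\frac1\pi\E[\sqrt{2u+T+T'}-\sqrt{T+T'}]$, we obtain uniformly
\[
b^{-1}\E\big(f(U(\theta))-f(U(\theta'))\big)^2\le(2+o(1))\int_0^{\|\bv-\bv'\|^2/2}K(u)\,du+C|t-t'|+o(1).
\]

Let $H$ be a centered Gaussian process whose increments have variance $\frac2\ell\int_0^{\|\bv-\bv'\|^2/2}K$. It exists because this quantity is a multiple of the squared Hilbert distance $\E\int(f(m+\ip{\bv}{\bz_1})-f(m+\ip{\bv'}{\bz_1}))^2dm$. After division by $S$, the increments of our process are dominated by those of a sum of three independent processes. These are $(1+o(1))H$, a Brownian motion in $t$ multiplied by $C/\sqrt\ell$, and i.i.d.\ normals of variance $o(1/\ell)$. The last two have expected maxima $O(\omega^{1/4}/\sqrt\ell)=o(1)$ and $o(1)$ on the net.

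The Sudakov--Fernique inequality states that, for Gaussian processes with equal means, larger increments give a larger expected maximum \citep{chatB}. Since $\Gamma$ is nondecreasing in $\eta$, it remains to show that $\E\max[H+\eta\ip{\bh}{\bx}/B]\le\Gamma$. Fix $\lambda>0$, and put $\bx_0=\eta B\bh/\lambda$ and $\by=\Sigma^{1/2}(\bx-\bx_0)/B$. Then $\by$ is a translate of $\bv$. Since $\|\bx\|\le B$,
\[
\eta\ip{\bh}{\bx}/B\le\frac\lambda2+\frac{\eta^2}{2\lambda}-\frac\lambda2\,\by^\top\Sigma^{-1}\by .
\]
Apply Lemma~\ref{lem:guerra} with $M=\lambda\Sigma^{-1}$, minimize over $\lambda$, and let $\delta\to0$.

\emph{Step 4: the attack.} For any fixed $\bx$ with $\|\bx\|\le B$, the random term in \eqref{eq:split} has variance at most $CN\sqrt\omega=o(S^2)$. If $\eta$ exceeds a large constant depending on $\epsilon$, output $\bx=B\bh$. It is feasible by (A2), and it suffices because $\Gamma\le\eta+C$. From now on $\eta$ is bounded.

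Let $\mathcal W$ be the image under $\Sigma^{1/2}$ of the vectors orthogonal to $\mathbf 1$, $\bmu$, $\Sigma\bw$ and $\Sigma\bh$. Its dimension is $d\ge\ell-4$. Let $M_0$ be the compression of $\Sigma^{-1}$ to $\mathcal W$, and let $M=M_0+\delta$ for a small fixed $\delta>0$. Choose $\lambda$ to minimize
\[
\frac\lambda2+\frac{\eta^2}{2\lambda}+\mathcal P(\lambda M),
\]
and call the minimum $\Gamma'$. Eigenvalue interlacing gives $\tr M^{-1}\le\Lambda\ell$, so $\Gamma'$ is bounded. Moreover $\mathcal P(\lambda M)\ge\mathcal P(2\lambda I)\to\infty$ as $\lambda\to0$, because $\int^\infty\sqrt J=\infty$. Thus $c\le\lambda\le C$, with constants independent of $\delta$. Interlacing also gives $\mathcal P(\lambda M)=(1+o(1))\mathcal P(\lambda\Sigma^{-1}+\lambda\delta)$, and
\[
\mathcal P(\lambda\Sigma^{-1})-\mathcal P(\lambda\Sigma^{-1}+\lambda\delta)\le\tfrac12\int_0^\infty\min\{\lambda\delta,\ \Lambda J(u)/\lambda\}\,du\le C\delta^{1/3}.
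\]
Hence $\Gamma'\ge\Gamma-C\delta^{1/3}-o(1)$.

Take $\zeta_u$ and $u_*$ from Step 2 for the matrix $\lambda M$, and put $A_u=(\lambda M+\zeta_u)^{-1}$ for all $u\ge0$. By the envelope theorem, the optimality of $\lambda$ gives
\begin{equation}\label{eq:budget}
\frac{\eta^2}{\lambda^2}+\int_0^\infty J(u)\tau(A_uMA_u)\,du=1 .
\end{equation}
The optimality of $\zeta_u$ gives $\zeta_u=\zeta_uJ\tau(A_u^2)=J\tau(A_u)-\lambda J\tau(A_uMA_u)$. Substituting this into $\mathcal P$ and using \eqref{eq:budget}, we get
\begin{equation}\label{eq:value}
\Gamma'=\frac{\eta^2}\lambda+\int_0^\infty J(u)\tau(A_u)\,du .
\end{equation}

Put $\bx_0=\eta B\bh/\lambda$ and $m_j=\ip{\bw+\bx_0}{\ba_j}/B$. For $\by\in\mathcal W$, the perturbation $\bx=\bx_0+B\Sigma^{-1/2}\by$ gives voter $j$ the scaled margin $m_j+\ip{\by}{\bz_j}$. By the choice of $\mathcal W$, the $m_j$ are independent of the projections of the $\bz_j$ onto $\mathcal W$. The density of $m_j$, divided by $b$, is bounded and converges locally uniformly to $1/\sqrt{2\pi}$. The left side of \eqref{eq:kernel} therefore converges to $1/\sqrt{2\pi}$ times the density of $G-G'+\nu-\nu'$ at zero. This limit is $K(r-q)$, with $K$ as in \eqref{eq:K}.

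By Step 2, the matrices $A_u$ satisfy the hypotheses of Lemma~\ref{lem:schedule}, with $r=u_*+K(u_*)\tau(A_{u_*}^2)$ bounded above and away from zero. Run that schedule in $\mathcal W$ with accuracy $\epsilon'$ much smaller than $\epsilon$ and $\delta r$, and output the corresponding $\bx$. By \eqref{eq:split} and \eqref{eq:value}, it gains at least $(\Gamma'-2\epsilon')S$ votes with high probability.

It remains to check feasibility. We have $\bx\perp\mathbf 1$ and $\bx-\bx_0\perp\bx_0$. By \eqref{eq:budget}, with high probability,
\[
\|\bx\|^2/B^2=\eta^2/\lambda^2+\by^\top M\by-\delta\|\by\|^2\le1-\delta r+2\epsilon'<1 .
\]
The coordinates of $\bx-\bx_0$ are centered normal with variance $O(B^2/\ell)$. So with high probability $\|\bx\|_\infty\le CB(\|\bh\|_\infty+\sqrt{(\log\ell)/\ell})$, and $\bw+\bx\ge0$ by (A2). Preparing the schedule takes $O(\ell^3)$ operations, and each of the boundedly many rounds takes $O(n\ell)$.
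\end{proof}

For \emph{Majority Vote}, an arbitrarily small increase of the budget makes up for the attacker's computational limits.

\begin{corollary}
Suppose that voting is deterministic and (A1)--(A4) hold, and fix $\epsilon>0$. With high probability, a polynomial-time attack with budget $(1+\epsilon)B$ obtains at least as many votes as every manipulation with budget $B$.
\end{corollary}

\begin{proof}
The larger budget also satisfies (A1)--(A4). It multiplies both $S$ and $\eta$ by $\sqrt{1+\epsilon}$, and $\Gamma$ is nondecreasing in $\eta$. Apply Theorem~\ref{thm:small} to both budgets.
\end{proof}

The formula is especially simple for independent unbiased issues.

\begin{corollary}\label{cor:law}
Suppose that voting is deterministic, $\bmu=0$, $\Sigma=I$, and $\bw$ is uniform. Then $\Gamma=(27/(2\pi^2))^{1/4}$. Suppose further that $\ell\to\infty$ and $n/(\ell\log\ell)^2\to\infty$. Then the infimum $B^*$ of the budgets with which $\bc_1$ can win satisfies
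\[
\ell^{3/2}B^*\longrightarrow\frac{\pi}{6\sqrt6}\max\{g,0\}^2\quad\text{in distribution}.
\]
For fixed $\alpha>0$ and $\epsilon\in(0,1/2]$, and for $B=\alpha\ell^{-3/2}$, the probability that $\bc_1$ can win but the attack of Theorem~\ref{thm:small} fails is at most $\epsilon+o(1)$.
\end{corollary}

\begin{proof}
For $M=\lambda I$, the inner minimum in \eqref{eq:gamma} is $2\sqrt J-\lambda$ if $J\ge\lambda^2$, and $J/\lambda$ otherwise. Integration gives $\mathcal P(\lambda I)=\frac94(4\pi^2\lambda)^{-1/3}$, and minimizing over $\lambda$ gives $\Gamma$.

For $B=\alpha\ell^{-3/2}$ we have $b=\alpha/\ell$ and $S=\sqrt{\alpha n}$, and (A1)--(A4) hold. The initial deficit $(n/2-V(0))/\sqrt n$ converges in distribution to $g/2$. So the probability that $\bc_1$ can win tends to $\Phi(2\Gamma\sqrt\alpha)$. This is the stated law, since $4\Gamma^2=6\sqrt6/\pi$. The attack misses a possible win with probability at most $\Phi(2\Gamma\sqrt\alpha)-\Phi(2(1-\epsilon)\Gamma\sqrt\alpha)+o(1)\le\epsilon+o(1)$.
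\end{proof}

For comparison, consider a single move toward the average swing voter in this example. It is the schedule with $R=2$, $\by_1=0$ and $C_{2,1}=\sqrt r\,I$. By Lemma~\ref{lem:evolve} its gain, in units of $S$, approaches $\sqrt{K(1)}=0.335\ldots$ as $r\to1$ and $\sigma\to0$. The optimum is $\Gamma=1.081\ldots$, so the single move needs $6\sqrt3\approx10.4$ times the budget for the same effect.

\subsection{UNLIMITED BUDGETS}

Spatial theory often assumes that opinions on many issues derive from fewer underlying dimensions \citep{enelow}. Then $\ba_j=F\bz_j$ for an $\ell\times d$ matrix $F$ of rank $d$, and $\Sigma=FF^\top$. We say that the issues \emph{cancel} if $\Sigma\bw^\circ=0$ for some $\bw^\circ$ with positive entries. For example, this holds with high probability if $F$ has $\ell\ge3d$ independent standard normal rows \citep{wendel}. Every voter is indifferent under $\bw^\circ$, so here it matters that only strict preferences count as votes.

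\begin{theorem}\label{thm:large}
Suppose that voting is deterministic, $B=\infty$, $\bmu=0$, $\Sigma$ has rank $d$, and the issues cancel. If $d\to\infty$ and $n/d\to\infty$, then
\[
\frac{\max_{\bx\text{ feasible}}V(\bx)-n/2}{\sqrt{nd}}\longrightarrow\Gamma_\infty
\]
in probability and in expectation, with $\Gamma_\infty$ as in \eqref{eq:ginf}. For each fixed $\epsilon>0$, a randomized polynomial-time attack obtains at least $n/2+(\Gamma_\infty-\epsilon)\sqrt{nd}$ votes with high probability.
\end{theorem}

\begin{proof}
The weights $\bw'$ win exactly the voters with $\ip{F^\top\bw'}{\bz_j}>0$. A vector $\bw^\circ$ can be found by linear programming, and $F^\top\bw^\circ=0$. Given $\by\in\R^d$, add a large multiple of $\bw^\circ$ to $F(F^\top F)^{-1}\by$ and normalize. This produces a weight vector whose image under $F^\top$ is a positive multiple of $\by$. So the problem is to maximize the number of $j$ with $\ip{\by}{\bz_j}>0$ over $\by\ne0$. For fixed $\by$, this number has mean $n/2$.

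Take $b=1$, fix a small $\sigma>0$, and put $r=1-\sigma^2$. Apply Lemma~\ref{lem:mod} on $\{(\by,0):1/2\le\|\by\|\le2\}$. It lets us replace $f$ by $f_\sigma$ at a cost of $(C\sigma^{1/4}+o(1))S$. On the sphere $\|\by\|^2=r$, Sheppard's formula shows that $f_\sigma(\ip{\by}{\bz_1})$ has covariance $\arcsin\ip{\by}{\by'}/(2\pi)$. Writing $q=r-u$, define for this proof
\[
K(u)=\frac1{2\pi\sqrt{1-q^2}},\qquad J(u)=\frac q{2\pi(1-q^2)^{3/2}},\qquad u_*=r-\frac1{\sqrt2},\qquad\lambda=\sqrt{J(u_*)} .
\]
The increments of $X_{f_\sigma}/S$ on the sphere have variance $\frac2d\int_0^{\|\by-\by'\|^2/2}K$. Note also that $K(u_*)/J(u_*)=r-u_*$.

Two facts allow us to apply Lemma~\ref{lem:guerra}. First, $\int_0^uK\le\int_0^uK(\min\{\cdot,u_*\})$ for all $u\le2r$. This follows from
\[
\arcsin q-\sqrt2\,q\ge\pi/4-1\qquad\text{for }-1\le q\le1/\sqrt2 .
\]
Indeed, the left side increases and then decreases on this interval. Its values at the endpoints are $\sqrt2-\pi/2=-0.156\ldots$ and $\pi/4-1=-0.214\ldots$.

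Second, $\sqrt J$ is a convex function of $K$ for $u\le u_*$. With $\kappa=2\pi K$ we have $\sqrt{2\pi J}=\kappa(\kappa^2-1)^{1/4}$, whose second derivative is
\[
\tfrac34\,\kappa\,(\kappa^2-2)(\kappa^2-1)^{-7/4}.
\]
This is nonnegative for $\kappa\ge\sqrt2$, and $2\pi K(u_*)$ is exactly $\sqrt2$.

Pass to a net of the sphere by Lemma~\ref{lem:mod}, and to a Gaussian process by Lemma~\ref{lem:gauss} with $v=1$. Apply Lemma~\ref{lem:guerra} with $M=\lambda I$ and $\zeta_u=\sqrt{J(u)}-\lambda$. The expected maximum of $X_{f_\sigma}/S$ is then at most $o(1)$ plus
\begin{equation}\label{eq:sphere}
\frac{\lambda(r-u_*)}2+\frac{K(u_*)}{2\lambda}+\int_0^{u_*}\!\sqrt J
=\frac{K(u_*)}\lambda+\int_0^{u_*}\!\sqrt J
=\frac1{\sqrt{2\pi}}\Big(1+\int_{1/\sqrt2}^r\frac{\sqrt q\,dq}{(1-q^2)^{3/4}}\Big).
\end{equation}

For the attack, take $m_j=0$. The left side of \eqref{eq:kernel} is the density at the origin of two standard normals with correlation $q$, which is $K(r-q)$. The function $K$ is strictly decreasing and strictly convex on $[0,r]$. So Lemma~\ref{lem:schedule} applies with $A_u=J(u)^{-1/2}I$, and it attains the middle expression in \eqref{eq:sphere} to any desired accuracy.

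Finally, let $\sigma\to0$ and substitute $q=\cos\alpha$. The last integral becomes
\[
\int_0^{\pi/4}\sqrt{\cot\alpha}\,d\alpha=\frac{\pi/2+\ln(1+\sqrt2)}{\sqrt2}.
\]
The optimum is almost surely at least $n/2$, as one sees by comparing $\by$ with $-\by$. The upper bound in expectation and the lower bound with high probability therefore give both modes of convergence.
\end{proof}

Multiplying the $\bz_j$ by independent random signs $\varepsilon_j$ does not change their law. Hence, as $d\to\infty$ and $n/d\to\infty$,
\[
\E\sup_{\by}\frac1n\sum_j\varepsilon_j\operatorname{sign}\ip{\by}{\bz_j}=(2\Gamma_\infty+o(1))\sqrt{d/n},\qquad 2\Gamma_\infty=2.1813\ldots .
\]
This is the Rademacher complexity mentioned in the introduction.

\section{STOCHASTIC VOTING}\label{sec:stoch}

\citet{estornell} showed that control is NP-hard for sigmoidal response functions and tractable for linear ones. The family \eqref{eq:f} contains the two standard sigmoids. A constant $T$ gives probit voting. Logit voting is included because the logistic distribution is a scale mixture of normals \citep{andrews} and has finite variance. We now show that Theorem~\ref{thm:small} holds for the whole family.

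\begin{theorem}\label{thm:stoch}
Suppose that voting is stochastic, with a response function of the form \eqref{eq:f}, and that (A1)--(A4) hold. Define $\Gamma$ by \eqref{eq:K} and \eqref{eq:gamma}. Then the largest feasible gain in expected votes is $(1+o_P(1))\Gamma\sqrt{bn\ell}$. For each fixed $\epsilon>0$, a randomized attack using $O(n\ell+\ell^3)$ operations achieves a $1-\epsilon$ fraction of it with high probability.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:small}, we need only verify \eqref{eq:convex} when $T\ge\sigma^2$. Put $I_\alpha(u)=\E(2u+T+T')^{-\alpha}$, so that $I'_\alpha=-2\alpha I_{\alpha+1}$. The slope $d\sqrt J/dK$ is a positive multiple of $I_{5/2}\,I_{3/2}^{-3/2}$. Its logarithmic derivative with respect to $u$ is
\[
-5\,\frac{I_{7/2}}{I_{5/2}}+\frac92\,\frac{I_{5/2}}{I_{3/2}} .
\]
This is negative, because $I_{5/2}^2\le I_{3/2}I_{7/2}$ by Cauchy--Schwarz. Since $K$ also decreases in $u$, the slope increases with $K$.
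\end{proof}

The formula measures how much protection noise provides. For probit voting with $\bmu=0$ and $\Sigma=I$, evaluating \eqref{eq:gamma} gives $u_*=\max\{(1-2T)/3,0\}$ and
\[
\Gamma=\begin{cases}
(2\pi^2)^{-1/4}\big[(27(1+T))^{1/4}-2T^{1/4}\big],&T\le1/2,\\[2pt]
(8\pi^2T)^{-1/4},&T\ge1/2 .
\end{cases}
\]
For example, suppose the noise is one tenth of the typical shift that the attacker induces in a voter's margin, so that $T=0.01$. This already removes more than a quarter of the optimal gain.

\section{CONCLUSION}

We determined, to leading order, how many votes a manipulation of issue significance can move in two Gaussian models with two candidates. One is a close race with a small Euclidean budget, and the other has unbiased, cancelling issues and an unlimited budget. In both, an efficient attacker does asymptotically as well as an unbounded one. Such elections are protected by their margin, and by noise in voting, rather than by computational hardness.

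Our proofs use normal voters with a known distribution, and they use the quadratic form of the budget. They do not cover binary issues, interval constraints, or three or more candidates. They also do not cover large budgets with independent issues, where many weights may be driven to zero. Whether a gap between efficient and optimal attacks appears in one of these settings remains open.

\end{document}
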